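\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\bb}{\begin{bmatrix}}
\newcommand{\eb}{\end{bmatrix}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{frontmatter}
\title{On the discrete-time Riccati inequalities that have a minimal solution for every weight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the generalized discrete-time Riccati equation defined by an arbitrary positive linear map on the $n\times n$ Hermitian matrices. This class contains the ordinary equation (DARE), the conjugate equation (CDARE) and the equations of control with multiplicative noise. We determine which of its members have minimal solutions, by which we mean least solutions of the associated linear matrix inequality. Let $n\geq2$ and suppose that the control enters the equation. Then a minimal solution exists for all positive definite state and control weights if and only if the equation is, up to scaling, an anti-stabilizable DARE or CDARE, or a static version of these. For every other such equation with a single input, the minimal solution fails to exist for almost every state weight once the control weight is small. We also prove a converse that assumes no Riccati structure. For $n\geq3$, a linear matrix inequality in a Hermitian unknown has greatest and least solutions, for every constant term and every feasible prescription of the unknown on a subspace, if and only if it is equivalent to the inequality of a controllable DARE or CDARE. This last statement is false for $n=2$, and it is false without the prescriptions.
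\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec1}

The generalized discrete-time algebraic Riccati equation reads
\begin{equation}\label{gdare}
X=\mathcal{R}(X):=H+\Pi_{11}(X)-\Pi_{12}(X)R_X^{-1}\Pi_{12}(X)^H,\qquad R_X:=R+\Pi_{22}(X),
\end{equation}
where $\HH_\ell$ is the space of $\ell\times\ell$ Hermitian matrices, $X\in\HH_n$ is the unknown, $H\in\HH_n$ and $R\in\HH_m$ are the weights, and
\[
\Pi(X)=\bb \Pi_{11}(X)&\Pi_{12}(X)\\ \Pi_{12}(X)^H&\Pi_{22}(X)\eb\in\HH_{n+m}
\]
is a real-linear map which is \emph{positive}: $\Pi(X)\geq0$ whenever $X\geq0$.

Equations of this form come from linear quadratic regulation. The choice $\Pi(X)=[A\ B]^HX[A\ B]$ gives the ordinary equation (DARE). The choice $\Pi(X)=[A\ B]^H\overline{X}[A\ B]$ gives the conjugate equation (CDARE), which belongs to antilinear systems \cite{WZ}. For a system $x_{k+1}=\mathbf{A}_kx_k+\mathbf{B}_ku_k$ whose coefficients are independent copies of a random pair $(\mathbf{A},\mathbf{B})$, one takes
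\begin{equation}\label{noise}
\Pi(X)=\mathsf{E}\big([\mathbf{A}\ \mathbf{B}]^HX[\mathbf{A}\ \mathbf{B}]\big).
\end{equation}
With $E:=[I_n\ 0]$ and $Q=H\oplus R$, the linear matrix inequality (LMI) associated with \eqref{gdare} is
\begin{equation}\label{lmi}
\Gamma(X)+Q\geq0,\qquad \Gamma(X):=\Pi(X)-E^HXE .
\end{equation}
We denote its solution set by $\LL(Q)$. For $Q>0$ this is the closure of $\{X\,|\,R_X>0,\ X\leq\mathcal{R}(X)\}$. The \emph{maximal} and \emph{minimal solutions} are the greatest and least elements of $\LL(Q)$ in the L\"owner order, if they exist.

The existence of both solutions for a controllable linear system goes back to Willems \cite{Wi}; see \cite{LR} for the discrete-time theory. For the maximal solution, positivity of $\Pi$ is the only structure needed. It exists under stabilizability and feasibility hypotheses by the work of Freiling and Hochhaus \cite{FH}, which parallels that of Damm and Hinrichsen \cite{DH} in continuous time. Fan and Chiang \cite{FC} treated the CDARE by fixed-point iteration. The minimal solution has been reached by a different route. For nonsingular $A$ and under further hypotheses, Chiang \cite{Ch} obtained it for the CDARE from a dual equation, built on the inverse of $\mathcal{R}$; the same device is used for the DARE in \cite{CF}. Thus the two-sided theory is not confined to linear systems, and one would like to know how far it extends. The following example, a matrix variant of the scalar one in \cite{Ch}, shows that it does not survive averaging a DARE with a CDARE.

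\begin{example}\label{ex1}
Let $n=m=2$, $H=R=I$ and $\Pi(X)=[I\ I]^H\Phi(X)[I\ I]$, where $\Phi(X)$ is $X$, $\overline{X}$ or $(X+\overline{X})/2$. Then \eqref{lmi} becomes
\[
\bb I+\Phi(X)-X&\Phi(X)\\ \Phi(X)&I+\Phi(X)\eb\geq0 .
\]
In each case the solution set is invariant under conjugation, and its real elements are those with $X^2\leq I+X$. A least element must therefore be real and equal to $\frac{1-\sqrt5}{2}I$. For the first two choices it exists, by Theorem~\ref{thmA} below. For the third it does not, because $X=\left[\begin{smallmatrix}0&i\\-i&0\end{smallmatrix}\right]$ is feasible and has the eigenvalue $-1$.
\end{example}

Our results, listed with their assumptions in Table~\ref{tab}, say that the CDARE is essentially the only extension. The first one concerns a single fixed map $\Pi$ with $n\geq2$ and $\Pi_{22}\neq0$, and it uses only the standard weights $H>0$, $R>0$. If all of them admit a minimal solution, then \eqref{gdare} is a rescaled DARE or CDARE, or a static equation in which the left-hand side $X$ cancels. In particular, the only noise that \eqref{noise} can then contain consists of scalar random gains. The second result shows, for one input, that otherwise the failure is typical when control is cheap. The third starts from an arbitrary linear map $\Gamma$, with no positivity and no splitting into states and inputs. For $n\geq3$ it recovers the DARE and the CDARE from an order property alone, namely that both extremal solutions persist when $X$ is prescribed on a subspace.

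\begin{table}[tbhp]
\begin{center}
\begin{tabular}{c|l|l}
\hline
Result & Assumptions & Conclusion\\
\hline\hline
Theorem~\ref{thmA} & $\Pi$ positive, $\Pi_{22}\neq0$, & minimal solutions exist for all $H,R>0$ exactly for\\
 & $n\geq2$ & anti-stabilizable DAREs, CDAREs and their static versions\\
\hline
Theorem~\ref{thmC} & the same, with $m=1$ and & for almost every $H>0$ there is no minimal solution\\
 & $\Pi$ not of those forms & when $R>0$ is small enough\\
\hline
Theorem~\ref{thmB} & $\Gamma$ any linear map, & both extremal solutions exist for all $Q$ and all feasible\\
 & $n\geq3$ & constraints $XC=D$ exactly for controllable DAREs, CDAREs\\
\hline
\end{tabular}
\end{center}
\caption{The main results, up to the scalings and changes of coordinates given in their statements}\label{tab}
\end{table}

The closest published converse that we know is polyhedral. Cottle and Veinott \cite{CV} characterized, in terms of Leontief matrices, the systems of scalar inequalities that have a least solution for every feasible right-hand side, and Section~\ref{sec2} borrows their point of view. The alternative between $X$ and $\overline{X}$ is familiar from the linear automorphisms of the semidefinite cone \cite{Sc}, from positive maps that do not increase rank one \cite{Da}, from local order isomorphisms \cite{MS} and from small LMI descriptions of that cone \cite{BDN}. Those results start from a map that reflects the order or does not increase rank one. Here only the existence of extremal solutions is assumed.

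Section~\ref{sec2} collects elementary facts on least solutions of LMIs. Section~\ref{sec3} treats equation \eqref{gdare}, and Section~\ref{sec4} treats arbitrary LMIs. Section~\ref{sec5} gives examples that explain the hypotheses, and Section~\ref{sec6} contains some closing remarks.

\section{Preliminaries}\label{sec2}

\subsection{Notation}

Except in Section~\ref{sec3}, $\Gamma:\HH_n\to\HH_N$ is any real-linear map unless stated otherwise. Its adjoint for the trace inner product is $\Gamma^*$, and $\LL(Q):=\{X\,|\,\Gamma(X)+Q\geq0\}$. We write $\min\LL(Q)$ for the least element. Statements about greatest elements follow by passing to $-\Gamma$.

For a subspace $S$, let $P_S$ be the orthogonal projector and $\HH(S)$ the space of Hermitian matrices with range in $S$. The compression $P_SMP_S$, regarded as an operator on $S$, is denoted by $M|_S$. We put $\Gamma_S(X):=\Gamma(X)|_S$. The adjoint $\Gamma_S^*$ is the restriction of $\Gamma^*$ to $\HH(S)$. Each of the letters $\tau,\sigma$ stands for either the identity or entrywise conjugation. \emph{Generic} means outside a proper real algebraic subset. We often use Finsler's lemma: if $M\geq0$ and $M'|_{\ker M}>0$, then $M'+tM>0$ for large $t$.

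\subsection{Productive and monotone subspaces}

\begin{Lemma}\label{limit}
Let $Q_j$ decrease to $Q$, and let $\LL(Q)\neq\emptyset$. If every $\min\LL(Q_j)$ exists, then these matrices converge to $\min\LL(Q)$.
\end{Lemma}
\begin{proof}
They form an increasing sequence which is bounded above by each element of $\LL(Q)$. Its limit belongs to $\LL(Q)$.
\end{proof}

\begin{Definition}
A subspace $S\subseteq\CC^N$ is \emph{productive} if $\Gamma^*(Z)>0$ for some $Z\geq0$ in $\HH(S)$. It is \emph{monotone} if $\dim S=n$ and
\begin{equation}\label{mono}
\Gamma_S(X)\geq0\ \Longrightarrow\ X\geq0 .
\end{equation}
\end{Definition}

Productivity is an open condition on subspaces of a given dimension. Property \eqref{mono} makes $\Gamma_S$ injective, so it forces $\dim S\geq n$. For a monotone $S$, both $\Gamma_S$ and $\Gamma_S^*$ are bijections with positive inverses, and hence $S$ is productive. Part~(b) below is the rank reduction argument of \cite{Pa}.

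\begin{Lemma}\label{basic}
\begin{enumerate}
\item[(a)] $\CC^N$ is productive if and only if no nonzero $Y\geq0$ satisfies $\Gamma(Y)\leq0$. This is the case if $\min\LL(0)$ exists.
\item[(b)] If $S$ is minimal among the productive subspaces, then $\Gamma_S$ maps onto $\HH(S)$. In particular $\dim S\leq n$.
\item[(c)] Suppose that $S$ is productive, that $\Gamma_S(X_0)>0$ for some $X_0$, and that $\min\LL(P_{S^\perp})$ exists. Then \eqref{mono} holds.
\item[(d)] Let $S$ be monotone, $0\neq v\in\CC^n$ and $0\neq u\in S$. If $\Gamma_S(vv^H)\geq0$, then this matrix has rank one. The same is true of $\Gamma^*(uu^H)$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) The equivalence is the separation theorem for the convex cones $\{\Gamma^*(Z)\,|\,Z\geq0\}$ and $\{W\,|\,W>0\}$. If such a $Y$ exists, then $-tY\in\LL(0)$ for all $t>0$.

(b) Let $Z\geq0$ in $\HH(S)$ satisfy $\Gamma^*(Z)>0$. If $\Gamma^*(Z')=0$ for a nonzero $Z'\in\HH(S)$, then $Z+tZ'$ is positive semidefinite and singular on $S$ for some real $t$. This contradicts minimality, so $\Gamma_S^*$ is injective.

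(c) Let $W=\Gamma^*(Z)>0$ with $Z\geq0$ in $\HH(S)$. Every $X\in\LL(P_{S^\perp})$ satisfies $\tr(WX)=\tr\big(Z(\Gamma(X)+P_{S^\perp})\big)\geq0$. The least element is negative semidefinite, because $0$ is feasible, and therefore it is $0$. If $\Gamma_S(X)>0$, then $\varepsilon X\in\LL(P_{S^\perp})$ for small $\varepsilon>0$, so $X\geq0$. If $\Gamma_S(X)\geq0$, apply this to $X+\varepsilon X_0$ and let $\varepsilon\to0$.

(d) Suppose that $\Gamma_S(vv^H)=Y_1+Y_2$ with $Y_i\geq0$. The matrices $\Gamma_S^{-1}(Y_i)\geq0$ add up to $vv^H$, so they are multiples of it. Thus $Y_1,Y_2$ are always linearly dependent, and the nonzero matrix $\Gamma_S(vv^H)$ has rank one. The same argument applies to $\Gamma_S^*$.
\end{proof}

The next lemma uses semidefinite duality in the manner of \cite{YZZ,BV}.

\begin{Lemma}\label{exist}
Suppose that $\CC^N$ is productive and that no subspace of dimension less than $n$ is productive. Then every nonempty $\LL(Q)$ has a least element $X$, and $\rank(\Gamma(X)+Q)\leq N-n$.
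\end{Lemma}
\begin{proof}
Let $S$ be any minimal productive subspace. By Lemma~\ref{basic}(b), $\dim S=n$ and $\Gamma_S$ is bijective. The convex set $\{Z\in\HH(S)\,|\,\Gamma^*(Z)>0\}$ meets the semidefinite cone of $\HH(S)$ and misses its boundary, so it lies inside that cone. Hence $(\Gamma_S^*)^{-1}$ and $\Gamma_S^{-1}$ are positive, and $X_S:=-\Gamma_S^{-1}(Q|_S)$ is a lower bound of $\LL(Q)$.

It follows that the trace attains its minimum over $\LL(Q)$ at some $X$. If the LMI is strictly feasible, there is a multiplier $Z\geq0$ with $\Gamma^*(Z)=I$ and $(\Gamma(X)+Q)Z=0$. The kernel of $\Gamma(X)+Q$ then contains a minimal productive subspace $S$. So $X=X_S$, which proves both assertions. In general, apply this to $Q+I/j$ and use Lemma~\ref{limit}.
\end{proof}

For the LMI \eqref{lmi}, the rank bound says that this least element solves \eqref{gdare} whenever $R_X$ is nonsingular.

\subsection{The ordinary and the conjugate inequality}

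For $A\in\CC^{n\times n}$ and $B\in\CC^{n\times m}$ we put
\[
\Gamma^\tau_{A,B}(X):=[A\ B]^H\tau(X)[A\ B]-E^HXE .
\]
Let $(\widehat A,\widehat B):=(A,B)$ if $\tau$ is the identity, and $(\widehat A,\widehat B):=(\overline{A}A,[\overline{B}\ \ \overline{A}B])$ otherwise. A number $\lambda$ is an \emph{uncontrollable eigenvalue} if $\rank[\widehat A-\lambda I\ \ \widehat B]<n$. The pair is \emph{controllable} if it has none, and \emph{anti-stabilizable} if it has none with $|\lambda|\leq1$.

\begin{Lemma}\label{hautus}
There is a nonzero $Y\geq0$ with $\Gamma^\tau_{A,B}(Y)\leq0$ (resp.\ $\geq0$) if and only if $(\widehat A,\widehat B)$ has an uncontrollable eigenvalue with $|\lambda|\leq1$ (resp.\ $|\lambda|\geq1$).
\end{Lemma}
\begin{proof}
Put $\mathcal{A}x:=\tau(Ax)$ and $\|x\|_Y^2:=x^HYx$. The value of the form $\Gamma^\tau_{A,B}(Y)$ at $(x,u)$ is $\|\mathcal{A}x+\tau(Bu)\|_Y^2-\|x\|_Y^2$. If this form is semidefinite, then $\ker(E^HYE)\subseteq\ker([A\ B]^H\tau(Y)[A\ B])$. This is clear for the sign $\leq$. For the sign $\geq$ the reverse inclusion is clear, and a comparison of ranks gives equality. Hence $\ker Y$ is $\mathcal{A}$-invariant and contains $\tau(\ran B)$, so it contains $\ran\widehat B$. The map $\widehat A$, which is $\mathcal{A}$ or $\mathcal{A}^2$, does not increase (resp.\ decrease) the norm on $\CC^n/\ker Y$. Any of its eigenvalues there is as required.

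Conversely, let $v\neq0$, $v^H\widehat A=\lambda v^H$ and $v^H\widehat B=0$. Define $\|x\|_Y^2$ as $|v^Hx|^2$ if $\tau$ is the identity, and as $|v^Hx|^2+|v^H\mathcal{A}x|^2$ otherwise. The value of the form is then $(|\lambda|^2-1)|v^Hx|^2$.
\end{proof}

\section{Minimal solutions of the generalized Riccati equation}\label{sec3}

In this section $n\geq2$, $\Pi$ is positive and $\Gamma$ is given by \eqref{lmi}. We regard $\CC^n$ and $\CC^m$ as complementary subspaces of $\CC^{n+m}$, and we reserve the letters $x$ and $u$ for their elements. A subspace is \emph{split} if it equals $V\oplus U$ with $V\subseteq\CC^n$ and $U\subseteq\CC^m$.

\subsection{Monotone split subspaces}

Write $\Pi_v:=\Pi(vv^H)\geq0$, and consider the Gram determinant
\[
d_v(y,z):=(y^H\Pi_vy)(z^H\Pi_vz)-|y^H\Pi_vz|^2,\qquad y,z\in\CC^{n+m}.
\]
If $S=V\oplus U$ and $v\perp V$, then $\Gamma_S(vv^H)=\Pi_v|_S\geq0$. Lemma~\ref{basic}(d) therefore gives
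\begin{equation}\label{key}
d_v(y,z)=0\quad\text{if $V\oplus U$ is monotone, $v\perp V$ and $y,z\in V\oplus U$.}
\end{equation}
Our plan is to find enough monotone split subspaces to deduce the identities
\begin{subequations}\label{minors}
\begin{align}
d_v(x,u)&=0\quad\text{for all } v,x\in\CC^n \text{ with } x\perp v \text{ and all } u\in\CC^m,\label{minor-a}\\
d_v(u',u)&=0\quad\text{for all } v\in\CC^n\text{ and all } u,u'\in\CC^m.\label{minor-b}
\end{align}
\end{subequations}
We first show that they determine the form of $\Pi$.

\begin{Lemma}\label{form}
Assume \eqref{minors}, and let $S=V\oplus U$ be monotone with $U\neq\{0\}$. Then
\begin{equation}\label{cform}
\Pi(X)=cE^HXE+F^H\tau(X)F
\end{equation}
for some $c\geq0$, $F\in\CC^{n\times(n+m)}$ and $\tau$. If also $V\neq\{0\}$, then $c\leq1$.
\end{Lemma}
\begin{proof}
Fix $0\neq u\in U$. Since $\Gamma^*(uu^H)=\Pi^*(uu^H)\geq0$, Lemma~\ref{basic}(d) shows that this matrix is $bb^H$ for some $b\neq0$. Put $\beta:=b^Hv$ and $g:=\Pi_vu$, so that $u^H\Pi_vu=|\beta|^2$. The matrix $|\beta|^2\Pi_v-gg^H$ represents the nonnegative form $z\mapsto d_v(z,u)$. By \eqref{minors} it annihilates $v^\perp\oplus\CC^m$. Hence
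\begin{equation}\label{schur}
|\beta|^2\Pi_v-gg^H=s(v)E^Hvv^HE,\qquad s(v)\geq0 .
\end{equation}

We now work in the polynomial ring $\CC[v,\overline{v}]$. The first two diagonal entries $p_1,p_2$ of \eqref{schur} have bidegree $(2,2)$ and satisfy $p_1|v_2|^2=p_2|v_1|^2$. So $|v_1|^2$ divides $p_1$, and $s$ is a positive semidefinite Hermitian form. If $\beta=0$, then $g=0$ because $\Pi_v\geq0$, and thus $s(v)=0$. Consequently $s=c|\beta|^2$ for a constant $c\geq0$, and
\[
gg^H=|\beta|^2\big(\Pi_v-cE^Hvv^HE\big).
\]
The prime $\beta$ divides every product $g_i\overline{g_j}$. So it divides all the $\overline{g_j}$ or all the $g_i$. As $g$ has bidegree $(1,1)$, we get $g=\overline{\beta}F^Hv$ or $g=\beta F^H\overline{v}$ with a constant matrix $F$. This proves \eqref{cform} for $X=vv^H$, and hence for all $X$.

Suppose that $V\neq\{0\}$ and $c>1$. Then $\Gamma(vv^H)$ is the nonnegative form $(c-1)|v^HEz|^2+|\tau(v)^HFz|^2$. For generic $v$, the first functional is nonzero on $V$ and zero at $u$, while the second is nonzero at $u$. So $\Gamma_S(vv^H)$ has rank two, contrary to Lemma~\ref{basic}(d).
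\end{proof}

For a subspace $U\subseteq\CC^m$, let
\[
K_U:=\{v\in\CC^n\,|\,\Pi_vU=\{0\}\}=\ker\Pi^*(P_U).
\]
Then $K_{U+U'}=K_U\cap K_{U'}$. Since $\HH(K_U)$ is spanned by the matrices $vv^H$ with $v\in K_U$, we also have
\begin{equation}\label{kill}
\Gamma(Y)U=\{0\}\quad\text{for all } Y\in\HH(K_U).
\end{equation}

\begin{Lemma}\label{split}
Assume that $\min\LL(H\oplus R)$ exists for all $H\geq0$ and $R\geq0$. Let $U\subseteq\CC^m$ satisfy $\Pi(I)|_U>0$ and $\dim U+\dim K_U\leq n$. Suppose that $\Gamma^*(Z)|_{K_U}>0$ for some $Z\geq0$ with range in $\CC^n$; this condition is void if $K_U=\{0\}$. Then there is a subspace $V\subseteq\CC^n$ with $\dim V=\dim K_U=n-\dim U$ such that $V'\oplus U'$ is monotone for all $V'$ and $U'$ sufficiently close to $V$ and $U$.
\end{Lemma}
\begin{proof}
Apply Lemma~\ref{basic}(b) to the map $Y\mapsto\Gamma(Y)|_{\CC^n}$ on $\HH(K_U)$. We obtain a subspace $V\subseteq\CC^n$ with $\dim V\leq\dim K_U$, a matrix $Z\geq0$ in $\HH(V)$ with $\Gamma^*(Z)|_{K_U}>0$, and a matrix $Y\in\HH(K_U)$ with $\Gamma(Y)|_V>0$. If $K_U=\{0\}$, we take all three to be zero. Let $S=V\oplus U$. By Finsler's lemma and \eqref{kill}, for large $t$,
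\[
\Gamma^*(Z+tP_U)=\Gamma^*(Z)+t\Pi^*(P_U)>0\qquad\text{and}\qquad\Gamma_S(I+tY)>0 .
\]
Productivity and the second inequality persist for nearby split subspaces $S'$. The weight $P_{S'^\perp}$ is block diagonal, so Lemma~\ref{basic}(c) gives \eqref{mono} for $S'$. Finally,
\[
n\leq\dim S'=\dim V+\dim U\leq\dim K_U+\dim U\leq n .\qedhere
\]
\end{proof}

\subsection{The existence of the minimal solution for all weights}

We can now prove the first main result.

\begin{Theorem}\label{thmA}
Let $n\geq2$, and let $\Pi:\HH_n\to\HH_{n+m}$ be a positive linear map with $\Pi_{22}\neq0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\LL(H\oplus R)$ has a least element for all $H>0$ and $R>0$.
\item[(ii)] $\LL(Q)$ has a least element for every $Q\in\HH_{n+m}$ for which it is nonempty.
\item[(iii)] With $\tau(X)=X$ or $\tau(X)=\overline{X}$, one of the following holds:
\begin{enumerate}
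\item[(a)] $\Pi(X)=cE^HXE+(1-c)[A\ B]^H\tau(X)[A\ B]$, where $0\leq c<1$ and $(\widehat A,\widehat B)$ is anti-stabilizable;
\item[(b)] $\Pi(X)=E^HXE+F^H\tau(X)F$, where $\rank F=n$.
\end{enumerate}
\end{enumerate}
\end{Theorem}

In case (a) we have $\Gamma=(1-c)\Gamma^\tau_{A,B}$, so \eqref{gdare} is a DARE or a CDARE with the weights divided by $1-c$. The matrix $A$ may be singular. Case (b) is the static case, in which $\Gamma(X)=F^H\tau(X)F$.

\begin{proof}
Assume (iii). Then $\CC^{n+m}$ is productive, by Lemmas~\ref{basic}(a) and~\ref{hautus} in case (a) and directly in case (b). With $F=[A\ B]$ in case (a), we have $\Gamma^*(Z)\leq\tau(FZF^H)$ for all $Z\geq0$. So $\Gamma^*(Z)>0$ requires $\rank Z\geq n$, and Lemma~\ref{exist} gives (ii). Clearly (ii) implies (i).

Assume (i). By Lemma~\ref{limit}, least elements exist for all $H\geq0$ and $R\geq0$. By Lemma~\ref{basic}(a), no nonzero $Y\geq0$ has $\Gamma(Y)\leq0$. It is thus enough to prove \eqref{cform} with $c\leq1$. Indeed, if $c<1$ we put $[A\ B]=F/\sqrt{1-c}$ and use Lemma~\ref{hautus}, and if $c=1$ the same condition forces $\rank F=n$.

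\emph{Step 1: a monotone split subspace.} Let $K:=K_{\CC^m}$. This is a proper subspace of $\CC^n$, since $\Pi_{22}\neq0$. Let $U$ be any subspace of least dimension with $K_U=K$. Then $U\neq\{0\}$, and for every basis $u_1,u_2,\dots$ of $U$ the chain
\[
\CC^n\supset K_{\CC u_1}\supset K_{\CC u_1}\cap K_{\CC u_2}\supset\cdots
\]
decreases strictly. Hence $\dim U+\dim K\leq n$ and $\Pi(I)|_U>0$. Take $Z\geq0$ with $\Gamma^*(Z)>0$. By \eqref{kill} for $\CC^m$, replacing $Z$ by $P_{\CC^n}ZP_{\CC^n}$ does not change $\Gamma^*(Z)|_K$. So Lemma~\ref{split} applies. It provides $V$, of dimension $\dim K=n-\dim U$, such that $V\oplus U$ and all nearby split subspaces are monotone.

\emph{Step 2: continuation.} Consider any monotone $V\oplus U$ with $U\neq\{0\}$ whose split neighbors are monotone. Choose a unit vector $v_0\perp V$ in $\CC^n$.

If $V\neq\{0\}$, choose unit vectors $x_0\in V$ and $u_0\in U$. Let $(v,x,u)$ be close to $(v_0,x_0,u_0)$, with $v,x$ orthonormal. There is a nearby $V'\oplus U'$ that contains $x$ and $u$ and has $V'\perp v$. By \eqref{key}, $d_v(x,u)=0$ on an open subset of the manifold of such triples. This manifold is connected and real analytic, so \eqref{minor-a} follows.

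If $\dim U\geq2$, the same argument with two independent vectors of $U$ shows that $d_v(u',u)$ vanishes on an open set of triples $(v,u',u)$. So \eqref{minor-b} follows.

We return to the subspaces of Step 1. If $2\leq\dim U<n$, both identities hold and Lemma~\ref{form} finishes the proof. Two cases remain.

\emph{Step 3: $\dim U=1$.} Here $V\neq\{0\}$, so \eqref{minor-a} holds. Moreover $K=b^\perp$ for some $b\neq0$. Every $\Pi^*(uu^H)$ with $u\in\CC^m$ annihilates $K$, and therefore
\[
u^H\Pi_vu=r(u)|b^Hv|^2
\]
for a nonzero positive semidefinite form $r$ on $\CC^m$. If $r$ has rank one, then \eqref{minor-b} holds and Lemma~\ref{form} applies.

Suppose that $\rank r\geq2$, and let $b^Hv\neq0$ and $x\perp v$. By \eqref{minor-a}, the vectors $\Pi_v^{1/2}x$ and $\Pi_v^{1/2}u$ are linearly dependent for every $u$. The latter vectors span at least a plane, so $\Pi_vx=0$. Thus $E\Pi_vu\in\CC v$ for generic $v$. Its entries $h_i$ are polynomials of bidegree $(1,1)$ with $h_iv_j=h_jv_i$. Hence $E\Pi_vu=(v^Ha)v$ for all $v$, where $a$ depends linearly on $u$. This expression vanishes for $v\in K$, so $a=\ell(u)b$ for a linear functional $\ell$. Choose $u$ with $\ell(u)=0$ and $r(u)>0$. Then $\CC u$ is also an admissible choice in Step 1, so some $S=V'\oplus\CC u$ with $\dim V'=n-1$ is monotone. But $x^H\Gamma(X)u=0$ for all $x\in\CC^n$ and all $X$. So $\Gamma_S$ is not surjective, a contradiction.

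\emph{Step 4: $\dim U=n$.} Here $U$ itself is monotone and \eqref{minor-b} holds. If $\Pi_{11}(vv^H)\leq vv^H$ for all $v$, then $\Pi_vx=0$ for $x\perp v$, which gives \eqref{minor-a}. Lemma~\ref{form} yields \eqref{cform}, and $c\leq1$ because $cvv^H\leq\Pi_{11}(vv^H)$.

Otherwise there are $v,x\in\CC^n$ with $x^H\Gamma(vv^H)x>0$. By Lemma~\ref{basic}(d), $\Pi_v|_U$ has rank one. Let $U_1\subset U$ be its kernel, which has dimension $n-1\geq1$. Then $v\in K_{U_1}$. By \eqref{kill}, the injective map $\Gamma_U$ sends $\HH(K_{U_1})$ into the one-dimensional space of forms on $U$ that annihilate $U_1$. Hence $K_{U_1}=\CC v$. Lemma~\ref{split} now applies to $U_1$ with $Z=xx^H$. It gives a line $V_1$ such that $V_1\oplus U_1$ and its split neighbors are monotone. Step 2 gives \eqref{minor-a}, and Lemma~\ref{form}, applied to $V_1\oplus U_1$, completes the proof.
\end{proof}

\begin{Corollary}\label{cor}
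Let $n\geq2$, and let $\Pi$ be given by \eqref{noise}, where $\mathbf{A},\mathbf{B}$ have finite second moments and $\mathbf{B}$ is not almost surely zero. If the minimal solution exists for all $H>0$ and $R>0$, then there are constant matrices $A,B$ and scalar random variables $\xi,\eta$ such that, almost surely,
\[
\mathbf{A}=\xi A+\eta I,\qquad \mathbf{B}=\xi B .
\]
\end{Corollary}
\begin{proof}
Put $\mathbf{F}=[\mathbf{A}\ \mathbf{B}]$. We have just shown that Lemma~\ref{form} applies. In its proof, the identity $\mathsf{E}|v^H\mathbf{B}u|^2=|\beta|^2$ forces $\mathbf{B}u\in\CC b$ almost surely. So $\overline{\beta}$ divides $g=\mathsf{E}\big((v^H\mathbf{B}u)\mathbf{F}^Hv\big)$, and \eqref{cform} holds with $\tau$ the identity. This determines all the moments $\mathsf{E}(\overline{\mathbf{F}_{ij}}\mathbf{F}_{kl})$, and it gives $\mathsf{E}|\ell(\mathbf{F})|^2=c|\ell(E)|^2+|\ell(F)|^2$ for every linear functional $\ell$. Hence $\mathbf{F}$ lies in the span of $E$ and $F$ almost surely.
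\end{proof}

\subsection{The nonexistence of the minimal solution for cheap control}

When (iii) fails, Theorem~\ref{thmA} only asserts that some weight has no minimal solution. For one input, our second main result locates such weights.

\begin{Theorem}\label{thmC}
Let $n\geq2$ and $m=1$, and let $\Pi$ be a positive linear map with $\Pi_{22}\neq0$ that does not satisfy Theorem~\ref{thmA}(iii). Then for Lebesgue almost every $H>0$ there is $r_0>0$ such that $\LL(H\oplus r)$ has no least element for $0<r<r_0$.
\end{Theorem}
\begin{proof}
By Lemma~\ref{limit}, it suffices to show that the matrices $H>0$ for which $X_*:=\min\LL(H\oplus0)$ exists form a null set. Let $K:=K_{\CC^m}$, so that $\dim K\leq n-1$. We have $X_*\leq0$ and $\Pi_{22}(X_*)\geq0$, and hence $X_*\in\HH(K)$. By \eqref{kill},
\begin{equation}\label{slack}
\Gamma(X_*)+H\oplus0=M\oplus0\quad\text{with } M\geq0 .
\end{equation}

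Let $S$ be the kernel of this matrix. For small $\varepsilon>0$ the point $\varepsilon I$ is strictly feasible, so $\Gamma_S(\varepsilon I-X_*)>0$. If $\Gamma_S(X)>0$, then $X_*+tX$ is feasible for small $t>0$, so $X\geq0$. As in Lemma~\ref{basic}(c), this gives \eqref{mono}. Therefore $\dim S\geq n$, that is, $M=vv^H$. If $v\neq0$, then $S=v^\perp\oplus\CC$ is monotone. In either case \eqref{key} shows that $v$ belongs to the real algebraic set
\[
\mathcal{V}:=\{v\in\CC^n\,|\,d_v(x,u)=0\text{ for all } x\perp v\text{ and all } u\},
\]
which is invariant under complex scalars.

Suppose that $\mathcal{V}=\CC^n$ and that $v\neq0$ occurs for some $H$. Identity \eqref{minor-b} is trivial for $m=1$, so Lemma~\ref{form} gives \eqref{cform} with $c\leq1$. Since $S$ is productive, (iii) follows as in the proof of Theorem~\ref{thmA}, contrary to our assumption. Thus either $\mathcal{V}$ is proper or only $v=0$ occurs. In both cases the matrices $M=vv^H$ lie in a semialgebraic set of dimension at most $2n-2$. By \eqref{slack}, the matrices $H$ lie in a semialgebraic set of dimension at most $2n-2+(n-1)^2=n^2-1$.
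\end{proof}

\section{Extremal solutions of arbitrary linear matrix inequalities}\label{sec4}

We now drop all assumptions on the form of $\Gamma:\HH_n\to\HH_N$. The order properties in Theorem~\ref{thmB} will be reduced to the following two conditions:
\begin{subequations}\label{conds}
\begin{align}
&\Gamma(X)\text{ is indefinite for every } X\neq0,\label{indef}\\
&\Gamma^*(zz^H)\text{ has at most one positive and at most one negative eigenvalue, for every } z.\label{inertia}
\end{align}
\end{subequations}
Extend $\Gamma^*$ complex-linearly to $\CC^{N\times N}$, and put
\[
\Theta(z,w):=\Gamma^*(zw^H),\qquad \mathcal{M}_w:=\{\Theta(z,w)\,|\,z\in\CC^N\}.
\]
Then $\Theta(z,w)^H=\Theta(w,z)$. A polynomial in $(z,\overline{w})$ that vanishes for $w=z$ is zero. Applied to the minors of order three, this shows that \eqref{inertia} implies $\rank\Theta(z,w)\leq2$ for all $z,w$.

\subsection{The spaces $\mathcal{M}_w$}

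We need the classification of matrix spaces of rank two. Its only exceptional case, the skew-symmetric $3\times3$ matrices, has dimension three, so we may state it as follows.

\begin{Lemma}[{\cite{At}, \cite[Theorem~1.1]{EH}}]\label{atk}
Let $\mathcal{M}\subseteq\CC^{n\times n}$ be a linear space of matrices of rank at most two, with $\dim\mathcal{M}\geq4$. Then the ranges of all $M^H$, $M\in\mathcal{M}$, lie in one plane, or the ranges of all $M\in\mathcal{M}$ lie in one plane, or there are fixed vectors $a,b$ such that every $M\in\mathcal{M}$ has the form $\eta b^H-a\zeta^H$.
\end{Lemma}

We also use two elementary facts. In a linear space of matrices of rank at most one, the nonzero elements have a common range or a common kernel. Moreover, the first order term of a Schur complement shows that
\begin{equation}\label{tangent}
\rank M=2\ \text{ and }\ \rank(M+tM')\leq2\text{ for all } t\quad\Longrightarrow\quad M'\ker M\subseteq\ran M .
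\end{equation}

\begin{Lemma}\label{dim}
Let $n\geq2$ and assume \eqref{conds}. For generic $w$ we have $\dim\mathcal{M}_w\geq n+1$ and $\rank\Theta(w,w)=2$.
\end{Lemma}
\begin{proof}
By \eqref{indef} and Lemma~\ref{basic}(a), $\CC^N$ is productive. By \eqref{inertia}, $\Gamma^*(Z)$ has at most $\rank Z$ positive eigenvalues when $Z\geq0$. So Lemma~\ref{basic}(b) gives an $n$-dimensional $S$ for which $\Gamma_S$ is bijective. The map $\Lambda:=(\Gamma_S^*)^{-1}\Gamma^*$, extended complex-linearly, commutes with the conjugate transpose and fixes $sw^H$ for $s,w\in S$.

Suppose that $\dim\mathcal{M}_w\leq n$ for all $w$. For $0\neq w\in S$, the space $\{\Lambda(zw^H)\,|\,z\in\CC^N\}$ contains $Sw^H$, and so it equals $Sw^H$. Thus $\Lambda(zw^H)=s(z,w)w^H$. Additivity in $w$ gives $s(z,w)=s(z,w')$ for independent $w,w'\in S$. Hence $s(z,w)=\pi z$ for a linear projection $\pi$ onto $S$. Now let $y,y'\in\ker\pi$, $s\in S$ and $0\neq w\in S$. Then
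\[
\Lambda\big(s(w+y')^H\big)=sw^H,\qquad \Lambda\big(y(w+y')^H\big)=\Lambda(yy'^H).
\]
Since $\dim\mathcal{M}_{w+y'}\leq n$, we get $\Lambda(yy'^H)\in Sw^H$. As $w$ is arbitrary, $\Lambda(yy'^H)=0$. Therefore $\Lambda(Z)=\pi Z\pi^H$ for all $Z$, and $\Gamma(X)=\pi^H\Gamma(X)\pi$ for all $X$. Any $X$ with $\Gamma_S(X)>0$ now contradicts \eqref{indef}.

So $\dim\mathcal{M}_w\geq n+1$ for some $w$, and hence for generic $w$. Such a space contains a matrix of rank two. Some minor of order two of $\Theta(z,w)$ is thus a nonzero polynomial, and it is nonzero for generic $z=w$.
\end{proof}

\begin{Proposition}\label{preserver}
Let $n\geq3$ and assume \eqref{conds}. Then $\Gamma(X)=F^H\tau(X)F-G^H\sigma(X)G$ for some $F,G\in\CC^{n\times N}$ and some $\tau,\sigma$.
\end{Proposition}
\begin{proof}
The hypotheses and the conclusion are unchanged if $\Gamma$ is replaced by $-\Gamma$, or if it is composed with conjugation or with a congruence of $\HH_n$. Fix $w_0$ as in Lemma~\ref{dim}, and put $\Theta_0:=\Theta(w_0,w_0)$ and $\mathcal{C}:=\ran\Theta_0$. With $M=\Theta(z,w_0)$, the matrix
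\[
\Theta(w_0+sz,w_0+\overline{t}z)=\Theta_0+sM+tM^H+st\,\Theta(z,z)
\]
has rank at most two. Its Schur complement with respect to the block on $\mathcal{C}$ therefore vanishes for small $s,t$. Let $\Theta_0^\dagger$ be the Moore--Penrose inverse. For $v\perp\mathcal{C}$, the coefficients of $st$ and $s^2$ give
\begin{equation}\label{second}
v^H\Theta(z,z)v=v^HM\Theta_0^\dagger M^Hv+v^HM^H\Theta_0^\dagger Mv,\qquad v^HM\Theta_0^\dagger Mv=0 .
\end{equation}
The form $z\mapsto v^H\Theta(z,z)v=z^H\Gamma(vv^H)z$ is indefinite for $v\neq0$.

We apply Lemma~\ref{atk} to $\mathcal{M}_{w_0}$. Composing $\Gamma$ with conjugation transposes every $\Theta(z,w)$, and this exchanges the first two alternatives. So there are two cases.

\medskip
\emph{Case 1: the ranges of all $M^H$ lie in $\mathcal{C}$.} Choose coordinates in which $\Theta_0=J\oplus0$ with $J\in\HH_2$ nonsingular. There is a linear map
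\[
\Omega(z)=\bb\alpha(z)\\ \gamma(z)\eb\in\CC^{n\times2},\qquad \alpha(w_0)=I_2,\quad\gamma(w_0)=0,
\]
such that $\Theta(z,w_0)=\Omega(z)J\Omega(w_0)^H$. For $v=(0,v')$, the first form in \eqref{second} is $v'^H\gamma(z)J\gamma(z)^Hv'$. Hence $J$ is indefinite, and $z\mapsto v'^H\gamma(z)$ maps onto $\CC^{1\times2}$ for every $v'\neq0$.

We claim that the pair $(\gamma(z),\alpha(z))$ is observable for some $z$, and hence for generic $z$. If it never is, then $\rank\gamma(z)\leq1$ for all $z$. The surjectivity just noted excludes a common kernel, and it allows a common range only if $n=3$. Then $\gamma(z)$ is a row, and $\gamma(z)\alpha(z)\in\CC\gamma(z)$ for all $z$. Replacing $z$ by $z+y$ with $\gamma(y)=0$ shows that every nonzero row is a left eigenvector of $\alpha(y)$. So $\alpha(y)$ is scalar for $y\in\ker\gamma$. This gives $\dim\mathcal{M}_{w_0}\leq3$, a contradiction.

Put $\Delta(z,w):=\Theta(z,w)-\Omega(z)J\Omega(w)^H$. It vanishes if either argument is $w_0$, and $\Delta(z,w)^H=\Delta(w,z)$. Let $z,w$ be generic, and write $\alpha_s=\alpha(z)+sI$ and $\alpha'_t=\alpha(w)^H+tI$. For large $s$, the matrix $\Theta(z+sw_0,w_0)$ has kernel $\mathcal{C}^\perp$ and range $\ran\Omega(z+sw_0)$. Apply \eqref{tangent} with $M'=\Theta(z+sw_0,w)$. For $q\perp\mathcal{C}$, it shows that the vector $\Delta(z,w)q=(p_1,p_2)$ satisfies
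\[
p_2=\gamma(z)\alpha_s^{-1}p_1\quad\text{for all large } s .
\]
Letting $s\to\infty$ gives $p_2=0$, and observability then gives $p_1=0$. By continuity and symmetry, $\Delta(z,w)=\delta\oplus0$ with $\delta\in\CC^{2\times2}$. Thus
\[
\Theta(z+sw_0,w+\overline{t}w_0)=\bb\alpha_sJ\alpha'_t+\delta&\alpha_sJ\gamma(w)^H\\ \gamma(z)J\alpha'_t&\gamma(z)J\gamma(w)^H\eb .
\]
Put $\Xi:=\alpha_s^{-1}\delta\alpha_t'^{-1}$. For large $s,t$ the Schur complement vanishes, which means that
\[
\gamma(z)J(J+\Xi)^{-1}\alpha_s^{-1}\cdot\delta\alpha_t'^{-1}\gamma(w)^H=0 .
\]
Suppose that $\delta\neq0$. By observability at $w$, we have $t^k\delta\alpha_t'^{-1}\gamma(w)^H\to D_0\neq0$ as $t\to\infty$, for some $k$. Since $\Xi\to0$, we obtain $\gamma(z)\alpha_s^{-1}D_0=0$ for all large $s$. This contradicts observability at $z$. So $\Delta=0$. As $J$ is congruent to $\diag(1,-1)$, we conclude that $\Gamma^*(Z)=FZF^H-GZG^H$ for some $F,G$.

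\medskip
\emph{Case 2: $\Theta(z,w_0)=\eta(z)b^H-a\zeta(z)^H$.} We may take $\eta$ linear and $\zeta$ antilinear. Since $\rank\Theta_0=2$, both $a$ and $b$ lie in $\mathcal{C}$. For $0\neq v\perp\mathcal{C}$, the identities \eqref{second} read
\[
v^H\Theta(z,z)v=(b^H\Theta_0^\dagger b)\,|v^H\eta(z)|^2+(a^H\Theta_0^\dagger a)\,|\zeta(z)^Hv|^2,\qquad
(b^H\Theta_0^\dagger a)\,v^H\eta(z)\,\zeta(z)^Hv=0 .
\]
By indefiniteness,
\begin{equation}\label{indep}
z\mapsto v^H\eta(z)\quad\text{and}\quad z\mapsto\zeta(z)^Hv\quad\text{are linearly independent,}
\end{equation}
and $b^H\Theta_0^\dagger b$ and $a^H\Theta_0^\dagger a$ have opposite signs. The second identity then gives $b^H\Theta_0^\dagger a=0$. After scaling $a$ and $b$, a possible change of sign and a congruence, we may assume that $\Theta_0=bb^H-aa^H$ with $b=e_1$ and $a=e_2$. For every linear functional $\phi$, the substitution
\begin{equation}\label{gauge}
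(\eta,\zeta)\longmapsto(\eta+\phi a,\ \zeta+\overline{\phi}b)
\end{equation}
leaves $\eta b^H-a\zeta^H$ unchanged. Since $(\eta(w_0)-b)b^H=a(\zeta(w_0)-a)^H$, we can use it to arrange that $\eta(w_0)=b$ and $\zeta(w_0)=a$. Put
\[
\Theta'(z,w):=\eta(z)\eta(w)^H-\zeta(w)\zeta(z)^H,\qquad\Delta:=\Theta-\Theta' .
\]
Again $\Delta$ vanishes if either argument is $w_0$, and $\Delta(z,w)^H=\Delta(w,z)$.

Let $z$ be generic, so that $\eta(z),\zeta(z)\notin\mathcal{C}$. For every $s$, the matrix $\Theta(z+sw_0,w_0)$ has range $\mathrm{span}\{a,\eta(z)+sb\}$ and kernel $\{b,\zeta(z)+\overline{s}a\}^\perp$. By \eqref{tangent}, applied to both $\Theta$ and $\Theta'$, the matrix $\Delta(z,w)$ maps this kernel into this range. For $p\perp a$ and $q\perp b$, define
\[
f_z(p,q):=(p^H\eta(z))(a^Hq)-(p^Hb)(\zeta(z)^Hq).
\]
If $f_z(p,q)=0$ and $p^Hb\neq0$, the choice $s=-p^H\eta(z)/p^Hb$ shows that $p^H\Delta(z,w)q=0$. The form $f_z$ has rank two, so it is an irreducible polynomial in $(\overline{p},q)$. Therefore
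\[
p^H\Delta(z,w)q=\psi f_z(p,q)\qquad(p\perp a,\ q\perp b)
\]
with a scalar $\psi$. For fixed $w$, the left side and $f_z$ both depend linearly on $z$, and $z\mapsto f_z$ has rank at least two by \eqref{indep}. Hence $\psi$ does not depend on $z$. It is antilinear in $w$, and it vanishes at $w_0$.

The substitution \eqref{gauge} adds $\overline{\phi(w)}f_z(p,q)$ to $p^H\Theta'(z,w)q$. Taking $\phi=\overline{\psi}$, we may assume that $p^H\Delta q=0$ for all $p\perp e_2$ and $q\perp e_1$. By symmetry the same holds for $p\perp e_1$ and $q\perp e_2$. Thus $\Delta(z,z)=\diag(\delta_1,\delta_2,0,\dots,0)$. The leading minor of order three of $\Theta(z,z)$ vanishes, which gives
\[
\delta_1|\eta_2\zeta_3-\eta_3\zeta_2|^2+\delta_2|\eta_1\zeta_3-\eta_3\zeta_1|^2=\delta_1\delta_2\theta,\qquad\theta:=|\eta_3|^2-|\zeta_3|^2 .
\]
For generic $z$ we have $\eta_3\zeta_3\theta\neq0$. Replacing $z$ by $z+sw_0$ adds $s$ to $\eta_1$ and $\overline{s}$ to $\zeta_2$, and changes nothing else. So there are $s_1,s_2\in\CC$ such that
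\[
\delta_1|\eta_3|^2|s-s_1|^2+\delta_2|\zeta_3|^2|s-s_2|^2=\delta_1\delta_2\theta\quad\text{for all } s\in\CC .
\]
Letting $s\to\infty$ gives $\delta_1|\eta_3|^2+\delta_2|\zeta_3|^2=0$. The value $s=(s_1+s_2)/2$ then gives $\delta_1\delta_2=0$. Hence $\delta_1=\delta_2=0$. Writing $\eta(z)=Fz$ and $\zeta(z)=\overline{Gz}$, we obtain $\Gamma^*(Z)=FZF^H-\overline{GZG^H}$.
\end{proof}

\subsection{The characterization of the DARE and the CDARE}

The third main result now follows.

\begin{Theorem}\label{thmB}
Let $n\geq3$, and let $\Gamma:\HH_n\to\HH_N$ be any real-linear map. The following statements are equivalent.
\begin{enumerate}
\item[(i)] For all $Q\in\HH_N$ and $C,D\in\CC^{n\times n}$, the set $\{X\in\LL(Q)\,|\,XC=D\}$ is empty or has both a least and a greatest element.
\item[(ii)] $\LL(I)$ is bounded, and $\LL(Q)\cap\HH(K)$ has a least and a greatest element for every $Q>0$ and every two-dimensional subspace $K\subseteq\CC^n$.
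\item[(iii)] There are a nonsingular $T\in\CC^{N\times N}$, matrices $A\in\CC^{n\times n}$ and $B\in\CC^{n\times(N-n)}$, and $\sigma,\tau$, such that $(\widehat A,\widehat B)$ is controllable and
\[
T^H\Gamma(\sigma(X))T=[A\ B]^H\tau(X)[A\ B]-E^HXE\qquad\text{for all } X\in\HH_n .
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
Statement (i) implies (ii): take $D=0$, with $C=0$ and with $C=P_{K^\perp}$.

Assume (ii). Boundedness of $\LL(I)$ gives \eqref{indef}. Suppose that $\Gamma^*(zz^H)|_K>0$ for a plane $K$. For the restriction of $\Gamma$ to $\HH(K)$, the line $S=\CC z$ is then productive, and $\Gamma_S(P_K)>0$. Lemmas~\ref{limit} and~\ref{basic}(c) give $\dim S\geq2$, which is absurd. The same argument applies to $-\Gamma$, so \eqref{inertia} holds. Proposition~\ref{preserver} yields $\Gamma(X)=F^H\tau'(X)F-G^H\sigma(X)G$, where $\tau'$ is the identity or conjugation. We have $\rank G=n$, since otherwise $\Gamma(vv^H)\geq0$ for some $v\neq0$. Choose a nonsingular $T$ with $GT=E$, and put $[A\ B]=FT$ and $\tau=\tau'\sigma$. Controllability follows from \eqref{indef} and Lemma~\ref{hautus}. This proves (iii).

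Assume (iii). Statement (i) is not affected by $T$ or $\sigma$, so let $\Gamma=\Gamma^\tau_{A,B}$ and $F=[A\ B]$. Let $X_0$ belong to the set in (i), and put $K=(\ran C)^\perp$. That set is then
\[
X_0+\big(\LL(Q+\Gamma(X_0))\cap\HH(K)\big).
\]
We may assume that $K\neq\{0\}$. By Lemmas~\ref{hautus} and~\ref{basic}(a), $\CC^N$ is productive for the restrictions of both $\Gamma$ and $-\Gamma$ to $\HH(K)$. For $Z\geq0$, the matrix $(\tau(FZF^H)-EZE^H)|_K$ can be definite only if $\rank Z\geq\dim K$. So Lemma~\ref{exist} applies to both restrictions, and (i) follows.
\end{proof}

\section{The role of the assumptions}\label{sec5}

\begin{Remark}
Neither assumption of Theorem~\ref{thmA} can be omitted. For $n=1$, $m=2$ and $\Pi(x)=xI_3$, every nonempty $\LL(Q)$ is a closed interval that is bounded below, but $\Pi$ is not of the form \eqref{cform}. Next let $n\geq3$ and $\Pi(X)=\frac{\tr X}{n-1}I_n\oplus0$, so that $\Pi_{22}=0$. The map $X\mapsto\Pi_{11}(X)-X$ has the positive inverse $Y\mapsto(\tr Y)I-Y$, so minimal solutions exist for all $H,R>0$. But $\rank\Pi(vv^H)=n>2$ for $v\neq0$, which rules out \eqref{cform}.
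\end{Remark}

One might hope that in Theorem~\ref{thmB} the constraints $XC=D$ could be omitted if linear changes of the unknown were allowed. This is not so.

\begin{Proposition}\label{exotic}
Let $n\geq2$ and $N>2n$. There is a linear map $\Gamma:\HH_n\to\HH_N$ such that every nonempty $\LL(Q)$ has a least and a greatest element, and such that $\Gamma(X)$ is nonsingular for some $X$.
\end{Proposition}

The maps in Theorem~\ref{thmB}(iii) take values of rank at most $2n$, so no linear change of the unknown brings this $\Gamma$ to that form. For $n=2$, the feasible sets with a constraint $XC=D$, $C\neq0$, are compact and totally ordered. Hence this $\Gamma$ satisfies (i), and Theorem~\ref{thmB} fails for $n=2$.

\begin{proof}
Put $k=n-1$. Write $z=(x,y,r,t)\in\CC^k\times\CC^k\times\CC^{N-2k-1}\times\CC$, and define the linear map $\Lambda:\HH_N\to\HH_n$ by
\[
\Lambda(zz^H)=\bb xy^H+yx^H& y\overline{t}\\ ty^H&|t|^2-\|x\|^2-\|y\|^2-\|r\|^2\eb .
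\]
It is surjective, and it annihilates the positive definite matrix $I_{N-1}\oplus(N-1)$. So it maps the semidefinite cone onto $\HH_n$. Let $W_0=I_k\oplus0$ and $\varepsilon=1/5$. We claim that, for either sign,
\begin{equation}\label{robust}
Z\geq0\ \text{ and }\ \|\Lambda(Z)\mp W_0\|_2\leq\varepsilon\quad\Longrightarrow\quad\rank Z\geq n .
\end{equation}
Write $Z=YY^H$, where $Y$ has $\rank Z$ columns, and let $x,y,r,t$ now denote the row blocks of $Y$. In the Frobenius norm,
\[
\|x\|^2+\|y\|^2\geq|\tr(xy^H+yx^H)|\geq\tfrac45,\qquad
\|t\|^2\geq\|x\|^2+\|y\|^2-\varepsilon\geq\tfrac34(\|x\|^2+\|y\|^2),\qquad\|yt^H\|\leq\varepsilon .
\]
Let $P=I-t^Ht/\|t\|^2$. In the spectral norm, $xPy^H+yPx^H$ differs from $\pm I_k$ by at most $\varepsilon+2\varepsilon\|x\|/\|t\|<1$. So this matrix is definite, and $xP$ has rank $k$. Hence $\rank Z-1=\rank P\geq k$, which proves \eqref{robust}.

The map $\mathcal{T}(W):=(\tr W)W_0+\varepsilon W$ is a linear bijection of $\HH_n$. Define $\Gamma$ by $\Gamma^*=\mathcal{T}^{-1}\Lambda$. Then $\CC^N$ is productive for $\Gamma$ and for $-\Gamma$. If $Z\geq0$ and $\pm\Gamma^*(Z)=W>0$, scale $Z$ so that $\tr W=1$. Then $\Lambda(Z)=\pm(W_0+\varepsilon W)$, and \eqref{robust} gives $\rank Z\geq n$. So Lemma~\ref{exist} applies to $\Gamma$ and to $-\Gamma$. Finally, $\Gamma$ has the same range as $\Lambda^*$, and $\Lambda^*(0\oplus1)=(-I_{N-1})\oplus1$.
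\end{proof}

\section{Concluding remarks}\label{sec6}

The maximal and the minimal solution of \eqref{gdare} rest on different structures. The former needs positivity of $\Pi$, together with stabilizability and feasibility. For $n\geq2$ and $\Pi_{22}\neq0$, the latter exists for all standard weights only if the equation is a rescaled DARE or CDARE, or a static version of one. In this sense the extension from linear to antilinear systems in \cite{Ch} is the only one possible within the class \eqref{gdare}.

Our results concern least elements of the solution set of the inequality. We have not classified the maps for which the solutions of the equation alone always have a least element, nor those that always admit an anti-stabilizing solution. Continuous-time and coupled versions of Theorem~\ref{thmA} are not treated here. It also remains open to describe all LMIs that have both extremal solutions when no constraints $XC=D$ are imposed; by Proposition~\ref{exotic}, that class is strictly larger.

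\end{document}
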